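# Distributed Stochastic Optimization of Convex Losses under Arbitrarily Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for distributed clipped gradient methods typically require gradient noise that is symmetric or has a moment of order $\delta>1$, and they limit the growth of the gradients. This paper removes these requirements for gradients of convex losses sampled independently over time. We assume that each loss has an integrable affine lower bound, as every nonnegative loss does, and that the optimal value is finite and attained on a bounded set. The gradients may be asymmetric, grow at any speed, and have no finite moment. On a strongly connected graph with doubly stochastic weights, the agents still reach consensus and approach the solution set with probability 1, provided that the step-sizes $\alpha_k$ are not summable and the clipping thresholds satisfy $\sum_{l<k}\alpha_l\lesssim\tau_k\lesssim\alpha_k^{-1/2}$. These conditions are also necessary for convergence on the whole class, among monotone parameters for which the two ratios have finite or infinite limits. With a common constraint set and local moments of order $\delta>1$, we prove convergence to a single solution without any growth condition. For nonnegative losses whose Lipschitz constants have a moment of order $\delta\in(0,2]$, we obtain the optimal dimension-free rate $T^{-\delta/(2+\delta)}$ for the capped risk.

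## I. Introduction

In distributed stochastic optimization, agents minimize a sum of expected losses. Each agent samples its own loss and communicates only with its neighbors. The basic method combines local averaging with a projected stochastic subgradient step [2]. Its classical analysis assumes bounded gradients and bounded variance.

Gradient noise in learning problems can have much heavier tails, and clipping is a standard remedy [3]. Sun, Zhang, Chen and Yu [1] added clipping to the distributed method. They proved convergence with probability 1 when the noise has a bounded moment of order $\delta\in(1,2]$ and the gradients are bounded on the constraint set. They left open whether the gradient bound can be removed [1, Remark 5]. Later works give high-probability bounds [4], treat weakly convex objectives [5], and obtain optimal or near-optimal rates for smooth nonconvex objectives [6], [7]. They all keep a moment of order larger than one.

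The two restrictions have been relaxed separately. Heavier tails can be handled when the heavy part of the noise is symmetric [8], [9]. Fast growth can be handled by clipping under bounded variance [10], by proximal steps under second moment conditions [11], or by resetting the iterates under local noise conditions [12]. Tamed decentralized methods on the whole space are studied in [13].

Empirical risk minimization needs none of these conditions. For convex losses, an integrable affine lower bound and a nonempty bounded solution set already make it consistent [14], [15]. However, it stores and pools all samples. We show that the method of [1], which uses each sample once and has no server, converges under the same hypotheses. The contributions are as follows.

1) Under those two hypotheses, the agents reach consensus and approach the solution set with probability 1 whenever $\sum_k\alpha_k=\infty$ and $\sum_{l<k}\alpha_l\lesssim\tau_k\lesssim\alpha_k^{-1/2}$ (Theorem 1). No moment, symmetry, smoothness or growth condition is placed on the sampled gradients. To our knowledge, this is new even for one agent.

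2) Both bounds on $\tau_k$ are sharp (Theorem 2). For $\alpha_k\propto k^{-a}$ and $\tau_k\propto k^b$ with $a,b\ge0$, the method converges on the whole class exactly when $a\le1$, $b>0$ and $1-a\le b\le a/2$.

3) We answer the question in [1] for objectives that are convex on $\mathbb R^n$ with a common constraint set. Under a local moment condition of order $\delta>1$, the states converge to one solution, even if the gradients and the solution set are unbounded (Theorem 3).

4) For nonnegative losses whose Lipschitz constants have a moment of order $\delta\in(0,2]$, and a common constraint set, we find the optimal dimension-free exponent for the capped risk (Theorem 4). This includes gradients with infinite mean.

The proof of Theorem 1 uses three classical ideas: Wald's truncation and compactness argument [16], Shor's comparison of a subgradient with a ball around a solution [17], and the time windows of Kushner and Clark [18]. The new point is that the clipping bias, which may be infinite, never has to be estimated. Outside an event of small probability, a gradient large enough to be clipped pushes toward the solution set at least as strongly as a truncated loss requires.

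**Notations:** $\|\cdot\|$ is the Euclidean norm, $P_\Omega$ is the projection onto $\Omega$, and $\partial$ is the convex subdifferential. We write $x_+=\max\{x,0\}$, $\mathbf 1_E$ for the indicator of $E$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The letter $C$ denotes a deterministic constant that does not depend on $k$ and may change from line to line.

## II. Problem Formulation

A network of $N\ge1$ agents solves

$$\min_{\theta\in\Omega}f(\theta)=\sum_{i=1}^Nf_i(\theta),\qquad f_i(\theta)=\mathbb E[F_i(\theta,\zeta_i)],\qquad \Omega=\bigcap_{i=1}^N\Omega_i. \tag{1}$$

Here $\zeta_i$ is the random sample of agent $i$, $F_i$ is its loss, and $\Omega_i\subset\mathbb R^n$ is its constraint set. The weight $[A]_{i,j}\ge0$ is positive exactly when $j=i$ or agent $i$ receives the state of agent $j$.

**Assumption 1.** The communication graph is strongly connected and $A$ is doubly stochastic.

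Let $\sigma$ be the spectral norm of $A-\frac1N\mathbf 1\mathbf 1^\top$. Since $A^\top A$ is irreducible, stochastic and positive semidefinite, $\sigma<1$.

**Assumption 2.** Each $F_i(\theta,\zeta)$ is real-valued, convex in $\theta\in\mathbb R^n$ and measurable in $\zeta$. There are integrable $c_i(\zeta_i)\in\mathbb R$ and $s_i(\zeta_i)\in\mathbb R^n$ with $F_i(\theta,\zeta)\ge c_i(\zeta)+\langle s_i(\zeta),\theta\rangle$.

**Assumption 3.** Each $\Omega_i$ is closed and convex. The optimal value $f^*$ of (1) is finite, and the solution set $\Omega^*$ is nonempty.

**Remark 1.** Assumption 2 makes $f_i$ a lower semicontinuous convex function with values in $(-\infty,+\infty]$. In particular, $\Omega^*$ is closed and convex. The affine lower bound exists if $F_i\ge0$. It also exists if $F_i(\theta,\zeta_i)$ is integrable for all $\theta$ in some open set, since a subgradient at a point of that set is then integrable. The sets $\Omega_i$ need not have a common interior point.

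## III. Main Results

We recall the algorithm, determine when it converges, and then give rates.

### A. Algorithm Design

We use the updating law of [1], with each agent projecting onto its own set. From deterministic states $x_{i,0}\in\Omega_i$, let

$$v_{i,k}=\sum_{j=1}^N[A]_{i,j}x_{j,k},\qquad x_{i,k+1}=P_{\Omega_i}[v_{i,k}-\alpha_k\hat g_{i,k}], \tag{2}$$

$$\hat g_{i,k}=\lambda_{i,k}g_{i,k},\qquad \lambda_{i,k}=\min\Big\{1,\frac{\tau_k}{\|g_{i,k}\|}\Big\},\qquad g_{i,k}\in\partial F_i(v_{i,k},\zeta_{i,k})+\xi_{i,k}. \tag{3}$$

The sequences $\alpha_k$ and $\tau_k$ are positive and deterministic. Put $t_k=\sum_{l=0}^{k-1}\alpha_l$. Let $(\mathcal F_k)$ be a filtration for which $\zeta_{i,k}$, $\xi_{i,k}$ and $g_{i,k}$ are $\mathcal F_{k+1}$-measurable.

**Assumption 4.** Each $\zeta_{i,k}$ has the law of $\zeta_i$ and is independent of $\mathcal F_k$.

**Assumption 5.** The additional noise satisfies $\mathbb E_k[\xi_{i,k}]=0$ and $\mathbb E_k[\|\xi_{i,k}\|\mathbf 1_{\{\|\xi_{i,k}\|>q\}}]\le\omega(q)$, where $\omega$ is deterministic and $\omega(q)\to0$ as $q\to\infty$.

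**Remark 2.** The main case is $\xi_{i,k}=0$, and Assumption 5 says nothing about the sampled subgradients. The term $\xi_{i,k}$ is included to cover the model of [1], where $F_i=f_i$ and $\omega(q)=\nu^\delta q^{1-\delta}$. The objectives of [1] extend from $\Omega$ to $\mathbb R^n$ as suprema of their tangent planes.

### B. Convergence Analysis

**Theorem 1.** Suppose that Assumptions 1–5 hold and $\Omega^*$ is bounded. Suppose that, for some constant $C_0$ and all $k$,

$$t_k\to\infty,\qquad t_k\le C_0\tau_k,\qquad \alpha_k\tau_k^2\le C_0. \tag{4}$$

Then, with probability 1, for all $i$ and $j$,

$$\operatorname{dist}(x_{i,k},\Omega^*)\to0,\qquad \|x_{i,k}-x_{j,k}\|\to0. \tag{5}$$

In particular, if the solution is unique, every state converges to it.

*Proof:* See Appendix A. ∎

Call $(\alpha_k,\tau_k)$ *universal* if (5) holds with probability 1 whenever Assumptions 1–5 hold and $\Omega^*$ is bounded. This covers all dimensions, networks, initial states and choices of subgradients.

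**Theorem 2.** Let $\alpha_k$ be nonincreasing and $\tau_k$ nondecreasing. The pair is not universal if

(a) $t_k$ is bounded, or

(b) $t_k/\tau_k\to\infty$, or

(c) $\alpha_k\tau_k^2\to\infty$.

Consequently, if $t_k/\tau_k$ and $\alpha_k\tau_k^2$ have limits in $[0,\infty]$, the pair is universal if and only if (4) holds.

*Proof:* See Appendix B. ∎

**Proposition 1.** Let $\alpha_k=c(1+k)^{-a}$ and $\tau_k=d(1+k)^b$, with $c,d>0$ and $a,b\ge0$. The pair is universal if and only if

$$a\le1,\qquad b>0,\qquad 1-a\le b\le a/2. \tag{6}$$

*Proof:* The sequence $t_k$ has order $k^{1-a}$ if $a<1$, has order $\ln k$ if $a=1$, and is bounded if $a>1$. Apply Theorem 2. ∎

**Remark 3.** Region (6) contains all exponents in [1, Propositions 1 and 3]. The slowest universal power decay of the step-size is $k^{-2/3}$, and it forces a threshold of order $k^{1/3}$. The two bounds on $\tau_k$ have different causes. A threshold that is too small can weaken the agents that pull inward, while another agent pushes outward. A threshold that is too large lets repeated overshooting move the states away from the solution.

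Theorem 1 does not assert convergence to one point when there are several solutions. A local moment condition gives this and also allows $\Omega^*$ to be unbounded. Let $L_{i,R}(\zeta)$ be the Lipschitz constant of $F_i(\cdot,\zeta)$ on $\{\|\theta\|<R\}$. It is finite by convexity.

**Theorem 3.** Suppose that Assumptions 1–5 hold and $\Omega_i=\Omega$ for all $i$. For some $\delta\in(1,2]$ and $\nu>0$, let $\mathbb E_k\|\xi_{i,k}\|^\delta\le\nu^\delta$ and $\mathbb E[L_{i,R}(\zeta_i)^\delta]<\infty$ for every $R$. If

$$\sum_k\alpha_k=\infty,\qquad \sup_k\alpha_k\tau_k<\infty,\qquad \sum_k\alpha_k\tau_k^{1-\delta}<\infty, \tag{7}$$

then, with probability 1, all states converge to the same point of $\Omega^*$, and $\sum_k\alpha_k(f(x_{i,k})-f^*)<\infty$ for every $i$.

*Proof:* See Appendix C. ∎

**Remark 4.** The moments of $L_{i,R}$ may grow arbitrarily fast in $R$. They are automatically finite when $F_i=f_i$. The parameter conditions of [1, Theorem 2] imply (7). So do those of the convex case of [1, Theorem 1], by the Cauchy–Schwarz inequality. Thus, for objectives convex on $\mathbb R^n$, the bounded gradient assumption can be deleted from both results.

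### C. Convergence Rate

Define $\tilde x_{i,k}=t_k^{-1}\sum_{l<k}\alpha_lx_{i,l}$.

**Proposition 2.** In the setting of Theorem 3, let $\alpha_k=1/\tau_k=(k+2)^{-1/\delta}/\ln(k+2)$. With probability 1,

$$f(\tilde x_{i,k})-f^*=O\big(k^{-(\delta-1)/\delta}\ln k\big),$$

where the implied constant depends on the sample path.

*Proof:* Condition (7) holds, and $t_k$ has order $k^{1-1/\delta}/\ln k$. Apply Jensen's inequality to the series in Theorem 3. ∎

The exponent $(\delta-1)/\delta$ is the known minimax exponent for one agent with bounded gradients [19]. Proposition 2 attains it, up to a logarithm, without a growth condition.

For $\delta<1$, the risk can be infinite arbitrarily close to a solution. We therefore use the *capped risk*

$$f^{[B]}(\theta)=\sum_{i=1}^N\mathbb E[\min\{F_i(\theta,\zeta_i),B\}],\qquad B>0.$$

For the hinge loss, $f^{[1]}/N$ bounds the average probability of misclassification.

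**Theorem 4.** Suppose that Assumptions 1–4 hold, $\Omega_i=\Omega$ and $\xi_{i,k}=0$. Let $F_i(\cdot,\zeta)$ be nonnegative and $L_i(\zeta)$-Lipschitz, with $\mathbb E[L_i(\zeta_i)^\delta]\le\nu^\delta$ for some $\delta\in(0,2]$. Let $\|x_{i,0}-\theta^*\|\le R$ for some $\theta^*\in\Omega^*$ and all $i$.

(a) Given $T\ge1$, take $\alpha_k=T^{-2/(2+\delta)}$ and $\tau_k=T^{1/(2+\delta)}$. Then, for every $j$ and $B$,

$$\mathbb E[f^{[B]}(\tilde x_{j,T})]-f^*\le N\Big[\frac{R^2}{2}+\nu^\delta\Big(B+\frac{3N}{1-\sigma^2}\Big)\Big]T^{-\delta/(2+\delta)}.$$

(b) Let $R=\nu=1$ and $n=\lceil(2NT)^{2/(2+\delta)}\rceil$. For every estimator $\hat\theta$ based on $T$ independent sample losses from each agent, there is such a problem with

$$\mathbb E[f^{[1]}(\hat\theta)]-f^*\ge\frac N8(2NT)^{-\delta/(2+\delta)}.$$

*Proof:* See Appendix D. ∎

**Remark 5.** The exponent of $T$ is optimal among bounds that do not depend on $n$. The dependence on $N$ and $\sigma$ is not claimed to be optimal. For $0<\delta\le1$, the two exponents used in (a) lie on the edge $b=a/2$ of region (6).

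## IV. Examples

We illustrate Theorem 1 with two analytical examples.

### A. A Solution Where the Mean Gradient Is Not Zero

Let $N=n=1$, $\Omega=\mathbb R$, and $F(\theta,\zeta)=(\theta-1)^2+\zeta\theta_+^2$, where $\zeta\ge0$ and $\mathbb E[\zeta]=\infty$. Then $f(\theta)=(\theta-1)^2$ for $\theta\le0$, and $f(\theta)=\infty$ for $\theta>0$. The solution is $0$. Every sample has derivative $-2$ there, and the mean gradient has no zero anywhere. Nevertheless, under (4), the state converges to $0$ with probability 1.

### B. Regression with Arbitrary Features

Agent $i$ observes independent copies of a pair $(\psi_i,Y_i)$. The feature vector $\psi_i\in\mathbb R^n$ may have any distribution. Assume only that no nonzero vector is almost surely orthogonal to all of $\psi_1,\dots,\psi_N$. Let $\theta^\circ\in\Omega$, and write $u=\langle\psi_i,\theta\rangle$ and $u^\circ=\langle\psi_i,\theta^\circ\rangle$.

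| Model | Response given $\psi_i$ | Loss |
|---|---|---|
| Linear | $Y_i=u^\circ+e_i$, with $\mathbb E[e_i\mid\psi_i]=0$ and $\mathbb E[e_i^2]<\infty$ | $(Y_i-u)^2$ |
| Logistic | $Y_i=\pm1$ with probability $1/(1+e^{\mp u^\circ})$ | $\ln(1+e^{-Y_iu})$ |
| Poisson | $Y_i$ is Poisson with mean $e^{u^\circ}$ | $e^u-Y_iu+Y_i\ln Y_i-Y_i$ |

Each loss is convex and nonnegative. Its expectation at $\theta^\circ$ is at most $\mathbb E[e_i^2]$, $\ln2$ and $1$, respectively. The last bound follows from $y\ln(y/\mu)-y+\mu\le(y-\mu)^2/\mu$.

Given $\psi_i$, the expected loss is uniquely minimized at $u=u^\circ$. Hence $\Omega^*=\{\theta^\circ\}$, and under (4) every agent converges to $\theta^\circ$ with probability 1. In the linear model, the gradient at the solution is $-2e_i\psi_i$. It may be asymmetric and lack even a logarithmic moment.

## V. Conclusions

For convex losses with an integrable affine lower bound and a nonempty bounded solution set, distributed clipping converges however heavy the tails of the sampled gradients are. Among the regular parameter sequences of Theorem 2, those that achieve this are exactly the ones satisfying (4). We do not characterize irregular sequences. Dependent samples and the optimal network dependence in Theorem 4 also remain open here.

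## Appendix

Bold letters stack the vectors of the $N$ agents, and $\mathbf z=(z,\dots,z)$. Let $\mathbf J$ replace each block by the average of the blocks. Write $\bar x_k=\frac1N\sum_ix_{i,k}$ and $\Delta_k=\|\mathbf x_k-\mathbf J\mathbf x_k\|$. Assumption 1 gives

$$\|\mathbf v_k-\mathbf J\mathbf x_k\|\le\sigma\Delta_k,\qquad \|\mathbf v_k-\mathbf z\|^2\le\|\mathbf x_k-\mathbf z\|^2-(1-\sigma^2)\Delta_k^2. \tag{8}$$

### A. Proof of Theorem 1

By (4), $\tau_k\to\infty$, $\alpha_k\to0$, and $\alpha_k\tau_k\le C_0^2/t_k\to0$.

**Lemma 1.** Let $X_k$ be $\mathcal F_{k+1}$-measurable, with $|X_k|\le C\tau_k$ and $\mathbb E_k|X_k|\le C$. With probability 1, for every $\eta>0$ there is $k_0$ such that

$$\Big|\sum_{k=j}^{l-1}\alpha_k(X_k-\mathbb E_kX_k)\Big|\le\eta(1+t_l-t_j)\qquad\text{for all }l>j\ge k_0.$$

*Proof:* Freedman's inequality [20] states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $V$, reaches absolute value $\eta$ with probability at most $2\exp(-\eta^2/(2V+2b\eta))$.

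Consider the block $\{k:m\le t_k<m+1\}$. For large $m$, its step-sizes sum to at most $2$. Its increments are at most $C/m$ in absolute value. Its total conditional variance is at most $C\sum\alpha_k^2\tau_k\le C/m$. The resulting probabilities are summable in $m$. Hence the largest absolute partial sum within a block tends to zero almost surely. Finally, the interval $[j,l)$ meets at most $t_l-t_j+2$ blocks. ∎

**Lemma 2.** Let $\ell\ge0$ be convex on $\mathbb R^n$, $u\in\partial\ell(v)$ and $s\in\mathbb R^n$. Put $\lambda=\min\{1,\tau/\|u+s\|\}$ and $\hat g=\lambda(u+s)$. Let $y=z+\beta(v-z)$, with $0<\beta\le1$ and $\|y-z\|\le\varepsilon$. Then $Y=\langle\hat g-s,y-z\rangle+\ell(z)$ satisfies:

(i) $Y\ge-\varepsilon\|s\|$;

(ii) $Y\ge\ell(y)$ if $\lambda=1$;

(iii) $Y\ge\beta(\rho\tau-\rho\|s\|-M)-\varepsilon\|s\|$ if $\lambda<1$ and $\ell\le M$ on the closed ball of radius $\rho$ about $z$.

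*Proof:* We have

$$Y=\lambda\langle u,y-z\rangle+\ell(z)-(1-\lambda)\langle s,y-z\rangle.$$

Convexity gives $\langle u,y-z\rangle\ge\beta(\ell(v)-\ell(z))\ge\ell(y)-\ell(z)$. This proves (i) and (ii).

In case (iii), every unit vector $e$ satisfies $M\ge\ell(z+\rho e)\ge\langle u,z+\rho e-v\rangle$. Thus $\langle u,v-z\rangle\ge\rho\|u\|-M$. Since $\lambda<1$, we also have $\lambda\|u\|\ge\tau-\|s\|$. Substitution proves (iii). ∎

*Step 1: Normalization.* Subtracting $c_i$ from $F_i$ changes neither the algorithm nor $\Omega^*$, so take $c_i=0$. Define

$$\ell_i(\theta,\zeta)=F_i(\theta,\zeta)-\langle s_i(\zeta),\theta\rangle\ge0,\qquad m_i=\mathbb E[s_i(\zeta_i)].$$

Write $\ell_{i,k}=\ell_i(\cdot,\zeta_{i,k})$ and $s_{i,k}=s_i(\zeta_{i,k})+\xi_{i,k}$. Then

$$g_{i,k}\in\partial\ell_{i,k}(v_{i,k})+s_{i,k},\qquad \mathbb E_ks_{i,k}=m_i,\qquad f_i(\theta)=\mathbb E[\ell_i(\theta,\zeta_i)]+\langle m_i,\theta\rangle.$$

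Call a sequence *uniformly integrable* if it satisfies a conditional tail bound as in Assumption 5. This property is preserved by finite sums, and $\|s_{i,k}\|$ has it.

We claim that $H_i(\zeta)=\max_{z\in\Omega^*}\ell_i(z,\zeta)$ is integrable. For $z,z'\in\Omega^*$, the quantities

$$\tfrac12\ell_i(z,\zeta_i)+\tfrac12\ell_i(z',\zeta_i)-\ell_i\big(\tfrac{z+z'}2,\zeta_i\big)$$

are nonnegative and integrable. Their expectations sum to zero over $i$, because $f$ is constant on $\Omega^*$. So they vanish almost surely. By separability and continuity, $\ell_i(\cdot,\zeta_i)$ is almost surely affine on $\Omega^*$. Choose points $z^0,\dots,z^d\in\Omega^*$ forming an affine basis of its affine hull. The barycentric coordinates are bounded on $\Omega^*$, so $H_i(\zeta_i)\le C\sum_j\ell_i(z^j,\zeta_i)$. The claim follows.

*Step 2: One iteration.* Let $Z=\{\mathbf z:z\in\Omega^*\}$ and $r_k=\operatorname{dist}(\mathbf v_k,Z)$. Let $\mathbf z_k$ be the point of $Z$ nearest to $\mathbf v_k$. Nonexpansiveness gives

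$$r_{k+1}\le\operatorname{dist}(\mathbf x_{k+1},Z)\le r_k+\sqrt N\alpha_k\tau_k. \tag{9}$$

It therefore suffices to prove $r_k\to0$. Define

$$p(\mathbf v)=\operatorname{dist}(\mathbf v,\Omega_1\times\dots\times\Omega_N)+\|\mathbf v-\mathbf J\mathbf v\|.$$

This function is convex and $2$-Lipschitz. It vanishes exactly when all blocks equal one point of $\Omega$. With $\mathbf w=\mathbf v_k-\alpha_k\hat{\mathbf g}_k$, we have

$$p(\mathbf v_k)\le\Delta_{k+1}+2\|\mathbf w-\mathbf x_{k+1}\|+2\alpha_k\|\hat{\mathbf g}_k\|.$$

By (8) and the projection inequality,

$$r_{k+1}^2\le\|\mathbf w-\mathbf z_k\|^2-\|\mathbf w-\mathbf x_{k+1}\|^2-(1-\sigma^2)\Delta_{k+1}^2.$$

Put $\kappa=(1-\sigma^2)/9$. Applying the Cauchy–Schwarz inequality to the bound on $p(\mathbf v_k)$ yields

$$r_{k+1}^2\le r_k^2-2\alpha_k\langle\hat{\mathbf g}_k,\mathbf v_k-\mathbf z_k\rangle+2\alpha_k^2\|\hat{\mathbf g}_k\|^2-\kappa p(\mathbf v_k)^2.$$

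Suppose that $r_k\ge\varepsilon>0$. Set $\beta_k=\varepsilon/r_k$ and $\mathbf y_k=\mathbf z_k+\beta_k(\mathbf v_k-\mathbf z_k)$. Then $\mathbf y_k$ lies in the compact set $S_\varepsilon=\{\mathbf y:\operatorname{dist}(\mathbf y,Z)=\varepsilon\}$, and $p(\mathbf y_k)\le\beta_kp(\mathbf v_k)$.

For $q\ge0$, use $\kappa p^2\ge2\alpha_kqp-\alpha_k^2q^2/\kappa$ and $r_{k+1}-r_k\le(r_{k+1}^2-r_k^2)/(2r_k)$. This gives

$$r_{k+1}-r_k\le-\frac{\alpha_k}{\varepsilon}W_k,\qquad W_k=\langle\hat{\mathbf g}_k,\mathbf y_k-\mathbf z_k\rangle+qp(\mathbf y_k)-\beta_k\alpha_k\|\hat{\mathbf g}_k\|^2-\frac{\alpha_kq^2}{2\kappa}. \tag{10}$$

*Step 3: The distance is at most of the order of the threshold.* Take $\varepsilon=1$ and $q=0$. By (9), (10) and Lemma 2(i), if $r_k\ge1$ then $r_{k+1}-r_k\le\alpha_kB_k$, where

$$B_k=\min\Big\{\sqrt N\tau_k,\ NC_0+\sum_i\big(H_i(\zeta_{i,k})+2\|s_{i,k}\|\big)\Big\}.$$

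If $r_k<1$, then $r_{k+1}\le C$ by (9). Hence $r_k\le C+\sum_{l<k}\alpha_lB_l$. We have $\mathbb E_kB_k\le C_1$ for a deterministic $C_1$. Lemma 1 therefore gives $\limsup r_k/t_k\le C_1$ almost surely. With $K=C_0(C_1+1)$,

$$r_k\le K\tau_k\quad\text{for all large }k,\ \text{almost surely}. \tag{11}$$

*Step 4: A uniform drift.* Fix $\varepsilon>0$, and define

$$\Psi_q(\mathbf y)=\sum_i\Big(\mathbb E[\min\{\ell_i(y_i,\zeta_i),q\}]+\langle m_i,y_i\rangle\Big)+qp(\mathbf y).$$

These functions are continuous and nondecreasing in $q$. As $q\to\infty$, their limit is $+\infty$ if $p(\mathbf y)>0$, and is $f(y_1)$ if $p(\mathbf y)=0$. The limit exceeds $f^*$ at every point of $S_\varepsilon$. Thus the increasing open sets $\{\Psi_q>f^*+1/q\}$ cover $S_\varepsilon$. By compactness, we can fix $q,\gamma>0$ with

$$\Psi_q\ge f^*+4\gamma\quad\text{on }S_\varepsilon. \tag{12}$$

Choose three more constants, in this order.

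- Choose $Q$ so that $\mathbb E_k[(q+\varepsilon\|s_{i,k}\|)\mathbf 1_{\{\|s_{i,k}\|>Q\}}]\le\gamma/(2N)$ for all $i,k$.
- Put $\rho=2K(q+\varepsilon Q)/\varepsilon$. Let $M_i(\zeta)$ be the maximum of $\ell_i(\cdot,\zeta)$ on the closed $\rho$-neighborhood of $\Omega^*$.
- Choose $M$ so that $(q+\varepsilon Q)\Pr(M_i(\zeta_i)>M)\le\gamma/(2N)$ for all $i$. This uses only the finiteness of $M_i(\zeta)$.

The events $E_{i,k}=\{\|s_{i,k}\|>Q\}\cup\{M_i(\zeta_{i,k})>M\}$ then satisfy

$$\sum_i\mathbb E_k[(q+\varepsilon\|s_{i,k}\|)\mathbf 1_{E_{i,k}}]\le\gamma. \tag{13}$$

In the rest of this step, work on the $\mathcal F_k$-measurable event $G_k=\{\varepsilon\le r_k\le K\tau_k\}$. All lower bounds on $k$ in this step are deterministic.

On $G_k$ we have $\beta_k\tau_k\ge\varepsilon/K$. For large $k$, also $\rho Q+M\le\rho\tau_k/2$. Outside $E_{i,k}$, the bound in Lemma 2(iii) is therefore at least $\varepsilon\rho/(2K)-\varepsilon Q=q$. Use parts (ii) and (iii) outside $E_{i,k}$, and part (i) on it. We obtain

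$$\begin{aligned}\langle\hat g_{i,k},y_{i,k}-z_k\rangle\ge{}&\langle s_{i,k},y_{i,k}-z_k\rangle-\ell_{i,k}(z_k)+\min\{\ell_{i,k}(y_{i,k}),q\}\\&-(q+\varepsilon\|s_{i,k}\|)\mathbf 1_{E_{i,k}}.\end{aligned} \tag{14}$$

Next we show that, for large $k$,

$$\mathbb E_k[\beta_k\alpha_k\|\hat{\mathbf g}_k\|^2]\le\gamma. \tag{15}$$

Since $\alpha_k\|\hat{\mathbf g}_k\|^2\le NC_0$, this holds if $r_k\ge\varepsilon NC_0/\gamma$. Otherwise $\|v_{i,k}\|<R$ for a fixed $R$, and the left side is at most

$$C_0\sum_i\Big(\mathbb E\big[\min\{1,L_{i,R}(\zeta_i)/\tau_k\}\big]+\mathbb E_k\|\xi_{i,k}\|/\tau_k\Big).$$

This tends to zero by bounded convergence and Assumption 5. So (15) holds.

Let $\underline W_k\le W_k$ be obtained by substituting the right side of (14) into (10). Since $\sum_if_i(z_k)=f^*$, inequalities (12), (13) and (15) give

$$\mathbb E_k\underline W_k\ge2\gamma-\frac{\alpha_kq^2}{2\kappa}.$$

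Moreover, $|\underline W_k|\le C+\sum_i(H_i(\zeta_{i,k})+2\varepsilon\|s_{i,k}\|)$, and the right side is uniformly integrable. Directly from (10), $W_k\ge-C_2\tau_k$ for a constant $C_2>0$.

On $G_k$, let $X_k$ be the projection of $\underline W_k$ onto $[-C_2\tau_k,C_2\tau_k]$. Elsewhere, let $X_k=0$. Then $X_k$ satisfies the hypotheses of Lemma 1. By uniform integrability, the projection changes the conditional mean by a deterministic $o(1)$. Hence, for large $k$,

$$X_k\le W_k\quad\text{and}\quad\mathbb E_kX_k\ge\gamma\qquad\text{on }G_k. \tag{16}$$

*Step 5: Convergence.* Apply Lemma 1 to $X_k$ with $\eta=\min\{\gamma/2,\varepsilon^2\}$. By (10), (11) and (16), the following holds almost surely for all large $j$. If $r_k\ge\varepsilon$ for $j\le k<l$, then

$$r_l\le r_j+\varepsilon-\frac{\gamma}{2\varepsilon}(t_l-t_j).$$

Since $t_l\to\infty$, we have $r_k<\varepsilon$ infinitely often. By (9), every sufficiently late excursion above $\varepsilon$ starts below $2\varepsilon$. The last inequality keeps it at most $3\varepsilon$. Thus $\limsup r_k\le3\varepsilon$ almost surely. Taking $\varepsilon=1,1/2,1/3,\dots$ proves (5). ∎

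### B. Proof of Theorem 2

Replacing $(F_i,\alpha_k,\tau_k)$ by $(F_i/\tau_0,\tau_0\alpha_k,\tau_k/\tau_0)$ leaves the states unchanged. So assume $\tau_k\ge\tau_0=1$. All examples have $\Omega_i=\mathbb R^n$ and $\xi_{i,k}=0$.

*Case (a).* Take $N=n=1$ and $F(\theta)=|\theta|$. If the state starts at $1+\sup_kt_k$, it never falls below $1$.

*Case (b).* Here $t_k\to\infty$. For $u\ge0$, put $\phi(u)=\max\{\tau_k:t_k\le6u\}$. This function is finite and nondecreasing, and $\phi(u)=o(u)$. Therefore

$$h(x,y)=\sup_{u\ge0}\{ux-u^2/2+4u\phi(u)y\}$$

is a finite convex function on $\mathbb R^2$, with $h(x,0)=x_+^2/2$. Take $N=3$, $A=\frac13\mathbf 1\mathbf 1^\top$, and the deterministic losses

$$F_1=h(x,y),\qquad F_2=h(x,-y),\qquad F_3=y^2-x.$$

By convexity, $f(x,y)\ge x_+^2-x+y^2$, with equality when $y=0$. The unique solution is $(1/2,0)$.

At $(x,0)$ with $x>0$, use the subgradients $(x,4x\phi(x))$, $(x,-4x\phi(x))$ and $(-1,0)$. Start every agent at $(1,0)$. We claim that $v_{i,k}=(x_k,0)$ with $x_k\ge1+t_k/6$.

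If this holds at step $k$, then $\phi(x_k)\ge\tau_k$. The clipped gradients of agents 1 and 2 have opposite second coordinates. Their first coordinates are at most $\tau_k/(4\phi(x_k))\le1/4$. Agent 3 is not clipped. So the average stays on the axis, and

$$x_{k+1}\ge x_k+\frac{\alpha_k}{3}\Big(1-\frac12\Big)=x_k+\frac{\alpha_k}6.$$

The claim follows by induction. The average state diverges.

*Case (c).* By case (a), we may assume $t_k\to\infty$. If $\inf_k\alpha_k>0$, take $N=n=1$ and $F(\theta)=|\theta|$, with subgradient $1$ at zero. Every step has length $\alpha_k$, so the state does not converge. We may thus assume $\alpha_k\to0$. Put

$$h_k=\alpha_k\tau_k,\qquad \gamma_k=\min\{\alpha_k\tau_k^2/4,\ 1/\alpha_k\},\qquad \Lambda_k=\max\{\tau_k,\ 2\tau_{k+1}/h_k\}.$$

Then $\gamma_k\to\infty$. Let $U$ be uniform on $(0,1)$. Let $L$ be the largest of $1$ and those $\Lambda_k$ for which $\gamma_k^{-1/4}\ge U$. This variable is finite, and $\Pr(L\ge\Lambda_k)\ge\gamma_k^{-1/4}$ for large $k$.

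Take $N=1$ and $\theta=(x,y)\in\mathbb R^2$. Independently of $L$, choose the loss uniformly from

$$\text{I: }|x|,\qquad \text{II: }L|y|,\qquad \text{III: }L(\|\theta\|-x).$$

For type II, use the subgradient $(0,L)$ at $y=0$. The losses are nonnegative and convex, and the origin is the unique solution. Denote the state by $\theta_k=(x_k,y_k)$.

A step of type I decreases $x$ by at most $\alpha_k$. Steps of types II and III never decrease $x$. At $\theta\ne0$, a gradient of type III has norm $L\varrho$ and first coordinate $-L\varrho^2/2$, where

$$\varrho=\big\|\theta/\|\theta\|-(1,0)\big\|\ge|y|/\|\theta\|.$$

Consider a step $l\in\{k,k+1\}$ of type III with $L\ge\Lambda_k$, $|y_l|\ge h_k/2$ and $\|\theta_l\|\le1$. Then $L\varrho\ge\tau_l$, so this step increases $x$ by

$$h_l\varrho/2\ge h_lh_k/4\ge\gamma_k\alpha_{k+1}. \tag{17}$$

For even $k$, define an event $E_k$ as follows.

- If $|y_k|\ge h_k/2$, require sample $k$ to have type III and $L\ge\Lambda_k$.
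- Otherwise, require samples $k$ and $k+1$ to have types II and III, respectively, both with $L\ge\Lambda_k$. The first of these steps gives $|y_{k+1}|=h_k-|y_k|>h_k/2$.

Thus, on $E_k$, the gain (17) occurs provided that $\|\theta_k\|,\|\theta_{k+1}\|\le1$.

Let $\Gamma_k=\gamma_k\alpha_{k+1}\mathbf 1_{E_k}\in[0,1]$. For large even $k$, we have $\mathbb E_k\Gamma_k\ge\sqrt{\gamma_k}\,\alpha_{k+1}/9$. In the following sums, $k$ ranges over even integers below $2m$. Monotonicity gives $\sum\alpha_{k+1}\ge(t_{2m}-\alpha_0)/2$, so $\sum\mathbb E_k\Gamma_k/t_{2m}\to\infty$.

For adapted variables in $[0,1]$, the ratio of their sum to the sum of their conditional means tends to $1$ almost surely when the latter diverges [21]. Hence $\sum\Gamma_k/t_{2m}\to\infty$ almost surely.

Suppose that $\|\theta_k\|\le1$ for all large $k$. Then, up to an additive constant, $x_{2m}$ is at least $\sum\Gamma_k-t_{2m}$, which tends to infinity. This is a contradiction. Thus $\|\theta_k\|>1$ infinitely often, with probability 1.

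Finally, if the two limits exist and (4) fails, one of (a)–(c) holds. Theorem 1 gives the converse. ∎

### C. Proof of Theorem 3

Put $\epsilon_k=\alpha_k\tau_k^{1-\delta}$ and $\rho=1+\sup_k\alpha_k\tau_k$. By (7), $\alpha_k^\delta\le C\epsilon_k$. Hence $\sum_k\alpha_k^2<\infty$.

The moment assumption makes every $f_i$ finite. Fix $z\in\Omega^*$. There are $m_i\in\partial f_i(z)$ with $\langle\sum_im_i,\theta-z\rangle\ge0$ for all $\theta\in\Omega$. Every subgradient of a finite convex expectation is the mean of an integrable selection of sample subgradients [22]. So we may choose $s_i(\zeta)\in\partial F_i(z,\zeta)$ with mean $m_i$. For this proof, define

$$\ell_i(\theta,\zeta)=F_i(\theta,\zeta)-F_i(z,\zeta)-\langle s_i(\zeta),\theta-z\rangle\ge0.$$

Consider one agent at one step, and omit the indices. Put

$$s=s_i(\zeta)+\xi,\quad r=\|v-z\|,\quad \Lambda=L_{i,\|z\|+\rho+1}(\zeta)+\|\xi\|,\quad e=(\|\hat g\|-\Lambda)_+.$$

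Then $\|s\|\le\Lambda$ and $\mathbb E_k\Lambda^\delta\le C$. The convex function $\ell(\theta)+\langle s,\theta-z\rangle$ has subgradient $g$ at $v$. It vanishes at $z$ and is at most $\rho\Lambda$ on the ball of radius $\rho$ about $z$. The subgradient inequality, at $z$ and on that ball, gives

$$\langle g,v-z\rangle\ge\ell(v)+\langle s,v-z\rangle+\rho(\|g\|-\Lambda)_+.$$

Multiplying by $\lambda$ yields

$$\langle\hat g,v-z\rangle\ge\lambda\ell(v)+\langle s,v-z\rangle+\rho e-(1-\lambda)\Lambda r. \tag{18}$$

We use two further estimates:

$$\|\hat g\|^2\le\Lambda^\delta\tau^{2-\delta}+2\tau e,\qquad (1-\lambda)\Lambda r\le e+\Lambda^\delta\tau^{1-\delta}(1+r^2). \tag{19}$$

The first follows from $\|\hat g\|^2\le\min\{\Lambda,\tau\}^2+2\tau e$. The second is trivial if $\lambda=1$. If $\lambda<1$ and $\Lambda\le\tau/2$, use $e\ge\tau/2$ and $\Lambda r\le\tau/2+\Lambda^2r^2/(2\tau)$. If $\Lambda>\tau/2$, use $\Lambda\le2\Lambda^\delta\tau^{1-\delta}$ and $2r\le1+r^2$.

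Now expand $\|v-\alpha\hat g-z\|^2$ and apply (18) and (19). The coefficient of $e$ is $-2\alpha(\rho-1-\alpha\tau)\le0$. Hence

$$\|v-\alpha\hat g-z\|^2\le r^2-2\alpha\big(\lambda\ell(v)+\langle s,v-z\rangle\big)+(1+\rho)\alpha\tau^{1-\delta}\Lambda^\delta(1+r^2). \tag{20}$$

Let $V_k=\|\mathbf x_k-\mathbf z\|^2$ and

$$D_k=\Big\langle\sum_im_i,\bar x_k-z\Big\rangle+\sum_i\mathbb E_k[\lambda_{i,k}\ell_i(v_{i,k},\zeta_{i,k})].$$

Since $\bar x_k\in\Omega$, we have $D_k\ge0$. Replacing $v_{i,k}$ by $\bar x_k$ in $\sum_i\langle m_i,v_{i,k}-z\rangle$ changes that sum by at most $C\Delta_k$. Sum (20) over $i$, take conditional expectations, and use (8) and Young's inequality. This gives

$$\mathbb E_kV_{k+1}\le(1+C\epsilon_k)V_k-\frac{1-\sigma^2}{2}\Delta_k^2-2\alpha_kD_k+C(\epsilon_k+\alpha_k^2).$$

The Robbins–Siegmund theorem [23] applies to nonnegative adapted sequences with $\mathbb E_kV_{k+1}\le(1+a_k)V_k-U_k+b_k$ and $\sum_k(a_k+b_k)<\infty$. It states that $V_k$ converges and $\sum_kU_k<\infty$, almost surely. Thus the states are bounded, $\sum_k\Delta_k^2<\infty$ and $\sum_k\alpha_kD_k<\infty$.

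Suppose that $z$ and all states at step $k$ have norm less than an integer $R$. Then $\ell_i(v_{i,k},\zeta)\le4RL_{i,R}(\zeta)$. Clipping requires $L_{i,R}(\zeta_{i,k})+\|\xi_{i,k}\|>\tau_k$. Therefore

$$\mathbb E_k[(1-\lambda_{i,k})\ell_i(v_{i,k},\zeta_{i,k})]\le C_R\tau_k^{1-\delta}.$$

Each $f_i$ is Lipschitz on this ball, so for every $j$,

$$f(x_{j,k})-f^*\le D_k+C_R(\Delta_k+\tau_k^{1-\delta}).$$

Almost every path stays in one such ball. Also, $\sum_k\alpha_k\Delta_k<\infty$ by the Cauchy–Schwarz inequality. Hence $\sum_k\alpha_k(f(x_{j,k})-f^*)<\infty$.

Since $\sum_k\alpha_k=\infty$ and $\Delta_k\to0$, all states converge along a subsequence to one point $\theta^\infty\in\Omega^*$. Almost surely, $\|\mathbf x_k-\mathbf z\|$ converges for every $z$ in a countable dense subset of $\Omega^*$, and hence for every $z\in\Omega^*$. For $z=\theta^\infty$ the limit is zero. ∎

### D. Proof of Theorem 4

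*Part (a).* Write $\alpha,\tau$ for the constant parameters. Put $S^2=\nu^\delta\tau^{2-\delta}$ and

$$\varphi_i(\theta)=\mathbb E[F_i(\theta,\zeta_i)\mathbf 1_{\{L_i(\zeta_i)\le\tau\}}],\qquad \varphi=\sum_i\varphi_i.$$

Since $\mathbb E[\min\{L_i,\tau\}^2]\le S^2$, each $\varphi_i$ is convex and $S$-Lipschitz, and $\mathbb E_k\|\hat g_{i,k}\|^2\le S^2$. Samples with $L_i\le\tau$ are not clipped. Convexity and $F_i\ge0$ therefore give

$$\mathbb E_k\langle\hat g_{i,k},v_{i,k}-\theta^*\rangle\ge\varphi_i(v_{i,k})-f_i(\theta^*)\ge\varphi_i(x_{j,k})-f_i(\theta^*)-2S\Delta_k.$$

Let $V_k=\sum_i\|x_{i,k}-\theta^*\|^2$. By (8),

$$\begin{aligned}\mathbb E_kV_{k+1}&\le V_k-2\alpha(\varphi(x_{j,k})-f^*)-(1-\sigma^2)\Delta_k^2+4N\alpha S\Delta_k+N\alpha^2S^2\\&\le V_k-2\alpha(\varphi(x_{j,k})-f^*)+\frac{5N^2\alpha^2S^2}{1-\sigma^2}.\end{aligned}$$

Summing over $k<T$ and applying Jensen's inequality gives

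$$\mathbb E[\varphi(\tilde x_{j,T})]-f^*\le\frac{NR^2}{2\alpha T}+\frac{3N^2\alpha S^2}{1-\sigma^2}.$$

By Markov's inequality, $f^{[B]}\le\varphi+NB\nu^\delta\tau^{-\delta}$. The claim follows because $1/(\alpha T)=\alpha\tau^{2-\delta}=\tau^{-\delta}=T^{-\delta/(2+\delta)}$.

*Part (b).* We use the standard argument based on unseen coordinates. Let $\Omega$ be the unit ball, $x_{i,0}=0$, and $p=n^{-\delta/2}$. Draw $\varsigma$ uniformly from $\{-1,1\}^n$. For every agent, the loss is zero with probability $1-p$. Otherwise it is $(1-\sqrt n\,\varsigma_j\theta_j)_+$, with $j$ uniform on $\{1,\dots,n\}$. Then $\mathbb E[L_i^\delta]=1$, and $\theta^*=\varsigma/\sqrt n$ attains $f^*=0$.

A given coordinate $j$ appears among the $NT$ samples with probability at most $NTp/n\le1/2$. Conditional on its absence, $\varsigma_j$ is uniform and independent of $\hat\theta$. Its capped loss then equals $1$ with probability at least $1/2$. Averaged over $\varsigma$,

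$$\mathbb E[f^{[1]}(\hat\theta)]\ge\frac{Np}{4}\ge\frac N8(2NT)^{-\delta/(2+\delta)},$$

where we used $n\le2(2NT)^{2/(2+\delta)}$. The same bound therefore holds for some fixed $\varsigma$. ∎
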